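\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\inner}[2]{\langle#1,#2\rangle}

\title{A Short Proof of the Regret Bound for\\ Reinforcement Learning via Kernel Embeddings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the $\tilde O(H\gamma_N\sqrt N)$ regret bound of Chowdhury and Oliveira for CME-RL, an episodic reinforcement learning algorithm built on conditional mean embeddings. Here $H$ is the horizon, $N$ the number of steps and $\gamma_N$ the maximum information gain. The difficult part of that result is a confidence bound for an operator estimated from adaptive data with Hilbert-valued noise. We obtain it from one observation: when the squared self-normalized noise is divided by a fixed multiple of the running sum of leverage scores, its exponential moment grows by at most $2$ per step. This follows by expanding a square and applying Hoeffding's lemma. Markov's inequality then gives the confidence bound, and the same sum of leverage scores controls the exploration bonuses. We recover the explicit regret bound, for the same algorithm and every regularization parameter.
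\end{abstract}

\section{Introduction}

An agent in reinforcement learning (RL) must collect reward in a Markov decision process (MDP) while it is still learning how the process moves. Its \emph{regret} is the reward that it loses relative to an optimal policy. Optimistic algorithms keep the regret small by adding to each value estimate a bonus that covers the estimation error. In a large state space, the hard part is to prove that the bonus is large enough, because both the data and the value functions depend on the agent's past.

\citet{CO} address this by estimating the \emph{conditional mean embedding} (CME) of the transition law in a reproducing kernel Hilbert space (RKHS). One confidence bound for the embedding operator (their Theorem~1) covers all value functions of bounded norm. It yields their main result, a regret bound for the algorithm CME-RL (their Theorem~2). We give a short, self-contained proof of both.

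\subsection{Related work}

The concentration proof of \citet{CO} is of the type introduced by \citet{Dani} for linear bandits and used in RL by \citet{YW}. It splits the squared error into three traces and expands each with the Sherman--Morrison formula. It then truncates a martingale by the event that all earlier confidence bounds hold, applies the Azuma--Hoeffding inequality, and removes the truncation by induction. The increment bounds in that application depend on the data, whereas the standard inequality asks for deterministic ones, so this step needs further justification.

A second line of work rests on the method of mixtures \citep{dlP,AY}. \citet{VO} expand the value function in a Mercer basis with uniformly bounded eigenfunctions, apply a self-normalized inequality to each leading coordinate, and control the rest by eigenvalue decay. \citet{Oli} extends the mixture inequality to Hilbert spaces through finite-rank approximation and Fredholm determinants, for increments with a trace-class sub-Gaussian proxy. These bounds can be sharper than the one proved here. However, they need hypotheses that the theorem of \citet{CO} does not have, and they produce different confidence radii.

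Two recent papers are closest to our method. \citet{MGR} analyze self-normalized sums with scalar noise by a supermartingale in the style of \citet{Pin}. They separate the newest summand and treat the older ones by monotonicity of the Gram operator, and we use the same decomposition. \citet[Section~3.1]{CQRZ} prove that the exponential moment of a squared one-dimensional dyadic self-normalized martingale grows at most linearly in time. They also show that this fails in higher dimension. Our Lemma~\ref{lem:moment} is a counterpart of their bound, and we claim no novelty for the scalar phenomenon. What we add is that, after division by the sum of leverage scores, linear growth holds in every dimension and for Hilbert-valued noise. This is exactly the form of bound that CME-RL needs.

The passage from confidence bounds to regret is the usual optimism argument \citep{Jaksch,Azar,Jin}, which \citet{CO} also follow. The determinant bound on leverage scores goes back at least to \citet{LW}.

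\subsection{Contributions}

\begin{itemize}
\item We reduce the confidence bound (Theorem~\ref{thm:conc}) to a one-step moment inequality (Lemma~\ref{lem:moment}). The proof needs no inverse-update formula, truncation, stopping time, mixture, peeling or spectral approximation. The random scale sits inside the exponent, so data-dependent increment bounds cause no difficulty.
\item We deduce the regret bound with its explicit constants (Theorem~\ref{thm:regret}). A single rank-one determinant identity serves both theorems, and no separate trace inequality is needed for the sum of predictive variances.
\item The argument gives slightly more than the original. The embedding operator need not be Hilbert--Schmidt, and the last term of the regret bound is halved.
\end{itemize}
The constants printed in \citet{CO} presuppose a normalized state kernel. We keep its scale explicit; see Remark~\ref{rem:scale}.

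\section{Preliminaries}

\paragraph{Notations}
For operators, $\norm{\cdot}$ is the operator norm and $\norm{\cdot}_\HS$ is the Hilbert--Schmidt norm, so that $\norm{\cdot}\le\norm{\cdot}_\HS$. The operator $f\otimes x$ maps $y$ to $\inner{x}{y}f$ and has Hilbert--Schmidt norm $\norm f\norm x$. We write $\preceq$ for the positive semi-definite order, which inversion reverses on positive invertible operators.

Besides Markov's inequality, we use two classical facts \citep{Hoe,Azuma}. In both, $c$ is deterministic.
\begin{itemize}
\item \emph{Hoeffding's lemma.} If $\E X=0$ and $|X|\le c$, then $\E e^X\le e^{c^2/2}$.
\item \emph{Azuma--Hoeffding.} If $m_1,\dots,m_N$ are martingale differences with $|m_i|\le c$, then $\sum_i m_i\le c\sqrt{2N\log(1/\delta)}$ with probability at least $1-\delta$.
\end{itemize}

\paragraph{Regret in episodic MDPs}
The MDP has state space $\cS$, action space $\cA$, horizon $H$, a known reward $R:\cS\times\cA\to[0,1]$ and an unknown transition law $P$. Put $Pf(s,a):=\E_{X\sim P(\cdot|s,a)}f(X)$. The values of a policy $\pi=(\pi_1,\dots,\pi_H)$ and the optimal values are given by $V^\pi_{H+1}=V^\star_{H+1}=0$ and
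\[
V_h^\pi(s)=(R+PV^\pi_{h+1})(s,\pi_h(s)),\qquad
V_h^\star(s)=\max_{a}\,(R+PV^\star_{h+1})(s,a).
\]
They lie in $[0,H]$, and $V_h^\pi\le V_h^\star$. In episode $t$, the agent receives an arbitrary initial state $s_1^t$ and picks a policy $\pi^t$. For $h=1,\dots,H$, it plays $a_h^t=\pi_h^t(s_h^t)$ and observes $s_{h+1}^t\sim P(\cdot|s_h^t,a_h^t)$. After $N=TH$ steps, its regret is
\[
\cR(N):=\sum\nolimits_{t=1}^T\big[V_1^\star(s_1^t)-V_1^{\pi^t}(s_1^t)\big].
\]
As usual, maxima over actions are taken to be attained, and all functions and policies to be measurable.

\paragraph{Value function approximation}
Let $k_\psi$ and $k_\phi$ be kernels on $\cS$ and $\cS\times\cA$, with RKHSs $\cH_\psi$ and $\cH_\phi$. Their canonical feature maps satisfy $\norm{\psi(s)}\le B_\psi$ and $\norm{\phi(s,a)}\le B_\phi$ for positive constants $B_\psi,B_\phi$. Let $\cV$ consist of the functions
\[
s\mapsto\min\Big\{H,\ \max_a\Big\{R(s,a)+\inner{\phi(s,a)}{\mu}+\eta\sqrt{\inner{\phi(s,a)}{\Sigma^{-1}\phi(s,a)}}\Big\}\Big\},
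\]
where $\mu\in\cH_\phi$, $\eta>0$, and $\Sigma$ is a bounded, positive, invertible operator on $\cH_\phi$. Both of our assumptions are those of \citet{CO}.

\begin{assumption}[Optimistic closure]\label{ass:closure}
There is $B_V>0$ such that every $V\in\cV$ belongs to $\cH_\psi$ and has $\norm V_{\cH_\psi}\le B_V$.
\end{assumption}

\section{RKHS embeddings of the transition law}

\begin{assumption}\label{ass:smooth}
$Pf\in\cH_\phi$ whenever $f\in\cH_\psi$.
\end{assumption}

By the closed graph theorem, $f\mapsto Pf$ is then bounded. Its adjoint $\Theta_P:\cH_\phi\to\cH_\psi$ is the \emph{conditional embedding operator}, and
\begin{equation}\label{eq:cme}
Pf(s,a)=\inner{f}{\Theta_P\phi(s,a)}\qquad(f\in\cH_\psi).
\end{equation}
Thus $\Theta_P\phi(s,a)$ is the mean of $\psi(X)$ under $P(\cdot|s,a)$, and its norm is at most $B_\psi$. Fix any $B_P\ge\norm{\Theta_P}$. This allows the choice $B_P\ge\norm{\Theta_P}_\HS$ of \citet{CO}.

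\subsection{Sample estimate}

Number the steps consecutively by $i=(t-1)H+h$, and write $x_i:=\phi(s_h^t,a_h^t)$ and $s_i':=s_{h+1}^t$. Episode $t$ begins with $n=(t-1)H$ samples. The ridge estimate with parameter $\lambda>0$ is
\[
\hat\Theta_t:=\Big(\sum\nolimits_{i\le n}\psi(s_i')\otimes x_i\Big)M_t^{-1},
\qquad M_t:=\lambda I+\sum\nolimits_{i\le n}x_i\otimes x_i .
\]
The Gram matrix and the information gain of these samples are
\[
K_t:=[\inner{x_i}{x_j}]_{i,j\le n},\qquad g_t:=\tfrac12\log\det(I+\lambda^{-1}K_t),\qquad g_1:=0.
\]

\subsection{Concentration of the estimate}

Define the confidence radius
\[
\beta_t(\delta):=\sqrt{2\lambda B_P^2+256B_\psi^2(1+\lambda^{-1})\,g_t\log(2t^2H/\delta)} .
\]

\begin{theorem}[Concentration of the embedding operator]\label{thm:conc}
Let Assumption~\ref{ass:smooth} hold, and let $\lambda>0$ and $\delta\in(0,1]$. With probability at least $1-\delta$, for all $t\ge1$,
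\[
\norm{(\hat\Theta_t-\Theta_P)M_t^{1/2}}
\le\sqrt\lambda\,B_P+8B_\psi\sqrt{g_t\log(2t^2H/\delta)}\le\beta_t(\delta).
\]
\end{theorem}

\begin{remark}[Scale of the state kernel]\label{rem:scale}
The formulas of \citet{CO} are ours with $B_\psi=1$. Their statement names a bound $B_\psi$, but their proof bounds the norm of the noise by $2$ rather than $2B_\psi$. Our proofs use $B_\psi$ only through this noise bound, so they give the printed constants whenever the noise has norm at most $2$. Some normalization is necessary: Appendix~\ref{app:scale} shows that the regret bound is false for large $B_\psi$ if the factor $B_\psi^2$ is left out.
\end{remark}

\paragraph{Proof sketch of Theorem~\ref{thm:conc}}
The error is a bias of norm at most $\sqrt\lambda B_P$ plus a self-normalized noise sum. Let $r_n$ be the squared Hilbert--Schmidt norm of that sum, divided by $16B_\psi^2$ times the total leverage of the first $n$ samples. Suppose that the newest sample carries a fraction $p$ of the total leverage. The growth of the denominator multiplies $r_{n-1}$ by $1-p$, while Hoeffding's lemma charges only a factor $1+p/2$ for the new noise. This gives $\E e^{r_n}\le\E e^{r_{n-1}}+2$, and Markov's inequality applies. Appendix~\ref{app:conc} has the full proof.

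\section{RL exploration with the estimated embeddings}

\subsection{The CME-RL algorithm}

We recall Algorithm~1 of \citet{CO} in feature notation. In episode $t$, with $n=(t-1)H$, the bonus is
\[
b_t(s,a):=B_V\,\beta_t(\delta/2)\,\norm{M_t^{-1/2}\phi(s,a)} .
\]
The algorithm sets $V_{H+1}^t=0$ and computes, for $h=H,\dots,1$,
\begin{align}
Q_h^t(s,a)&=R(s,a)+\Big\langle\phi(s,a),\,M_t^{-1}\sum\nolimits_{i\le n}V_{h+1}^t(s_i')\,x_i\Big\rangle+b_t(s,a),\label{eq:Q}\\
V_h^t(s)&=\min\big\{H,\max\nolimits_aQ_h^t(s,a)\big\}.\notag
\end{align}
It then follows a greedy policy $\pi_h^t(s)\in\arg\max_aQ_h^t(s,a)$. In the original kernel notation, the inner product in \eqref{eq:Q} is $k^\top(K_t+\lambda I)^{-1}v$, where $k_i=\inner{x_i}{\phi(s,a)}$ and $v_i=V_{h+1}^t(s_i')$. The norm in the bonus is $\lambda^{-1/2}\sigma_{\phi,t}(s,a)$, where $\sigma_{\phi,t}^2$ is the predictive variance.

\subsection{Regret bound for CME-RL}

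The maximum information gain is
\[
\gamma_N:=\sup_{z_1,\dots,z_N\in\cS\times\cA}\tfrac12\log\det\big(I+\lambda^{-1}[k_\phi(z_i,z_j)]_{i,j\le N}\big),
\]
where points may repeat, as they do along a trajectory.

\begin{theorem}[Cumulative regret]\label{thm:regret}
Let Assumptions~\ref{ass:closure} and~\ref{ass:smooth} hold, and let $\lambda>0$, $\delta\in(0,1]$ and $N=TH$. With probability at least $1-\delta$, CME-RL satisfies
\[
\cR(N)\le2B_V\alpha_{N,\delta}\sqrt{2(1+\lambda^{-1}B_\phi^2H)N\gamma_N}+H\sqrt{2N\log(2/\delta)},
\]
where $\alpha_{N,\delta}:=\sqrt{2\lambda B_P^2+256B_\psi^2(1+\lambda^{-1})\gamma_N\log(4N^2/\delta)}$.
\end{theorem}

With $B_\psi=1$, this is Theorem~2 of \citet{CO}, except that their last term is twice as large.

\paragraph{Proof sketch of Theorem~\ref{thm:regret}}
On the event of Theorem~\ref{thm:conc}, each Bellman residual lies between $0$ and $2b_t$. The lower bound gives optimism. The upper bound shows that the regret is at most twice the sum of the bonuses, plus a martingale with bounded increments. Each squared bonus is at most a fixed multiple of a leverage score, and the sum of these scores has already been bounded in the proof of Theorem~\ref{thm:conc}. Appendix~\ref{app:regret} has the full proof.

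\section{Conclusion}

The stochastic part of the squared confidence radius of CME-RL is a product of the information gain and a logarithm. It is therefore natural to divide by the first factor and bound an exponential moment of the ratio. With the sum of leverage scores as the denominator, this takes one application of Hoeffding's lemma. We have not treated the misspecified variant of the algorithm, and we have kept the strong optimistic closure assumption. \citet{Vak} discusses the problem of removing it.

\appendix

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{thm:conc}}\label{app:conc}

Let $\cF_{i-1}$ be generated by the history up to and including the $i$-th state-action pair, and put $\epsilon_i:=\psi(s_i')-\Theta_Px_i$. Then $x_i$ is $\cF_{i-1}$-measurable and $\epsilon_i$ is $\cF_i$-measurable. By \eqref{eq:cme}, $\E[\epsilon_i\mid\cF_{i-1}]=0$ and $\norm{\epsilon_i}\le2B_\psi$. Define
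\[
S_n:=\sum_{i\le n}\epsilon_i\otimes x_i,\qquad
A_n:=\lambda I+\sum_{i\le n}x_i\otimes x_i,\qquad
u_i:=\norm{A_i^{-1/2}x_i}^2,\qquad
U_n:=\sum_{i\le n}u_i .
\]
We call $u_i$ the \emph{leverage score} of sample $i$.

For $n=(t-1)H$ we have $A_n=M_t$. Take determinants on the span of $x_1,\dots,x_n$. Since $A_{i-1}=A_i-x_i\otimes x_i$, we have $\det A_{i-1}/\det A_i=1-u_i\le e^{-u_i}$. Multiplying over $i\le n$ and using $\det(I+XX^*)=\det(I+X^*X)$ gives
\begin{equation}\label{eq:det}
U_{(t-1)H}\le\log\det(\lambda^{-1}M_t)=2g_t .
\end{equation}
The same ratios show that $g_t$ is nondecreasing in $t$.

\begin{lemma}[Linear growth of the exponential moment]\label{lem:moment}
Let
\[
r_n:=\frac{\norm{S_nA_n^{-1/2}}_\HS^2}{16B_\psi^2\,U_n},
\]
with $r_n:=0$ when $U_n=0$, in which case $S_n=0$. Then $\E e^{r_n}\le1+2n$ for all $n\ge0$.
\end{lemma}

\begin{proof}
Since $r_0=0$, it suffices to show that $\E[e^{r_n}\mid\cF_{n-1}]\le e^{r_{n-1}}+2$. Condition on $\cF_{n-1}$, which fixes $S_{n-1}$, $x_n$, $A_n$ and $U_n$. The claim is trivial if $U_n=0$. Otherwise, put $p:=u_n/U_n\in[0,1]$ and write $r_n=\norm{Y+\xi}_\HS^2$, where
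\[
Y:=\frac{S_{n-1}A_n^{-1/2}}{4B_\psi\sqrt{U_n}},\qquad
\xi:=\frac{\epsilon_n\otimes A_n^{-1/2}x_n}{4B_\psi\sqrt{U_n}} .
\]
Here $Y$ is fixed, while $\xi$ has mean zero and $\norm\xi_\HS^2\le p/4$. Because $A_n^{-1}\preceq A_{n-1}^{-1}$,
\[
\norm Y_\HS^2=\frac{\operatorname{tr}(S_{n-1}A_n^{-1}S_{n-1}^*)}{16B_\psi^2U_n}
\le\frac{U_{n-1}}{U_n}\,r_{n-1}=(1-p)\,r_{n-1}.
\]
Expand the square $\norm{Y+\xi}_\HS^2$. The cross term $2\inner Y\xi_\HS$ has mean zero and absolute value at most $\sqrt p\,\norm Y_\HS$. Hoeffding's lemma and $(1+\frac p2)(1-p)\le1-\frac p2$ give
\[
\E[e^{r_n}\mid\cF_{n-1}]
\le\exp\Big(\big(1+\tfrac p2\big)\norm Y_\HS^2+\tfrac p4\Big)
\le\exp\Big(\big(1-\tfrac p2\big)r_{n-1}+\tfrac p2\cdot\tfrac12\Big).
\]
The last exponent is a convex combination of $r_{n-1}$ and $\frac12$. Hence the right side is at most $\max\{e^{r_{n-1}},e^{1/2}\}\le e^{r_{n-1}}+2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:conc}]
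Put $n=(t-1)H$ and $L_t:=\log(2t^2H/\delta)$. By Lemma~\ref{lem:moment} and Markov's inequality,
\[
\mathbb P[r_n>2L_t]\le(1+2n)e^{-2L_t}\le2tH\cdot\frac{\delta^2}{4t^4H^2}\le\frac{\delta}{2t^2}.
\]
These bounds sum over $t$ to less than $\delta$. So, with probability at least $1-\delta$, for every $t$,
\[
\norm{S_nM_t^{-1/2}}_\HS^2\le32B_\psi^2U_nL_t\le64B_\psi^2g_tL_t,
\]
where the second step is \eqref{eq:det}. Substituting $\psi(s_i')=\Theta_Px_i+\epsilon_i$ in the definition of $\hat\Theta_t$ gives
\[
(\hat\Theta_t-\Theta_P)M_t^{1/2}=S_nM_t^{-1/2}-\lambda\Theta_PM_t^{-1/2}.
\]
The last term has norm at most $\sqrt\lambda B_P$, since $M_t\succeq\lambda I$. This proves the first inequality of the theorem. The second follows from $(a+b)^2\le2a^2+2b^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

Let $\cE$ be the event of Theorem~\ref{thm:conc} with $\delta/2$ in place of $\delta$.

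\paragraph{Optimism}
By \eqref{eq:Q}, each $V_h^t$ with $h\le H$ has the form that defines $\cV$.\footnote{If $\beta_t(\delta/2)=0$, let $\eta\downarrow0$ and use that closed balls of an RKHS are closed under pointwise limits.} Hence $\norm{V_h^t}_{\cH_\psi}\le B_V$ for all $h\le H+1$. By the reproducing property, the inner product in \eqref{eq:Q} equals $\inner{V_{h+1}^t}{\hat\Theta_t\phi(s,a)}$. By \eqref{eq:cme}, its distance from $PV_{h+1}^t(s,a)$ is at most
\[
B_V\,\norm{(\hat\Theta_t-\Theta_P)M_t^{1/2}}\,\norm{M_t^{-1/2}\phi(s,a)},
\]
which on $\cE$ is at most $b_t(s,a)$. Therefore, on $\cE$,
\begin{equation}\label{eq:residual}
0\le Q_h^t-R-PV_{h+1}^t\le2b_t\qquad\text{for all }t,h.
\end{equation}
If $V_{h+1}^t\ge V_{h+1}^\star$, the left inequality gives $V_h^t\ge\min\{H,V_h^\star\}=V_h^\star$. By backward induction, $V_h^t\ge V_h^\star\ge V_h^{\pi^t}$ on $\cE$.

\paragraph{Regret in terms of bonuses}
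For $i=(t-1)H+h$, put
\[
G_h^t:=\max\{V_h^t-V_h^{\pi^t},0\},\qquad
m_i:=PG_{h+1}^t(s_h^t,a_h^t)-G_{h+1}^t(s_{h+1}^t),
\]
with $G_{H+1}^t=0$. The functions $G_h^t$ are determined at the start of episode $t$, and they take values in $[0,H]$ whether or not $\cE$ holds. Thus the $m_i$ are martingale differences with $|m_i|\le H$. On $\cE$ we have $G_h^t=V_h^t-V_h^{\pi^t}$. Since $V_h^t(s_h^t)\le Q_h^t(s_h^t,a_h^t)$, the right inequality in \eqref{eq:residual} gives
\[
G_h^t(s_h^t)\le(2b_t+PG_{h+1}^t)(s_h^t,a_h^t)=2b_t(s_h^t,a_h^t)+m_i+G_{h+1}^t(s_{h+1}^t).
\]
Summing over $h$ and $t$, we obtain on $\cE$
\begin{equation}\label{eq:regret}
\cR(N)\le\sum_{t\le T}G_1^t(s_1^t)\le2\sum_{t\le T,\,h\le H}b_t(s_h^t,a_h^t)+\sum_{i\le N}m_i .
\end{equation}

\paragraph{Sum of bonuses}
Let $\kappa:=1+\lambda^{-1}B_\phi^2H$. If step $i$ belongs to episode $t\le T$, then $A_i\preceq M_t+HB_\phi^2I\preceq\kappa M_t$, so $\norm{M_t^{-1/2}x_i}^2\le\kappa u_i$. Also $\beta_t(\delta/2)\le\alpha_{N,\delta}$, because $g_t\le g_{T+1}\le\gamma_N$ and $t^2H\le N^2$. By Cauchy--Schwarz and \eqref{eq:det},
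\[
\sum_{t\le T,\,h\le H}b_t(s_h^t,a_h^t)
\le B_V\alpha_{N,\delta}\sum_{i\le N}\sqrt{\kappa u_i}
\le B_V\alpha_{N,\delta}\sqrt{\kappa NU_N}
\le B_V\alpha_{N,\delta}\sqrt{2\kappa N\gamma_N}.
\]
Finally, Azuma--Hoeffding gives $\sum_{i\le N}m_i\le H\sqrt{2N\log(2/\delta)}$ with probability at least $1-\delta/2$. This event and $\cE$ hold together with probability at least $1-\delta$. Substituting both bounds in \eqref{eq:regret} proves the theorem. \qed

\section{The scale of the state kernel cannot be ignored}\label{app:scale}

This example supports Remark~\ref{rem:scale} and is not used in the proofs. Suppose that the factor $B_\psi^2$ is left out of $\beta_t$ and $\alpha_{N,\delta}$.

Take $H=2$, $\cS=\{0,1\}$, $\cA=\{\mathrm{try},\mathrm{quit}\}$ and $s_1^t=1$. State $0$ is absorbing and pays nothing. At state $1$, quitting pays $1$ and leads to $0$, while trying pays $3/4$ and leads to a uniformly random state. Hence $V_1^\star(1)=5/4$.

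Let the scalar feature $\phi$ equal $1$ at $(1,\mathrm{try})$ and $0$ elsewhere, and let $k_\psi(s,s')=c^2ss'$. Every $V\in\cV$ has $V(0)=0$ and $1\le V(1)\le2$. Both assumptions therefore hold, with $B_\phi=1$, $B_V=2/c$ and $B_P=\norm{\Theta_P}_\HS=c/2$.

Set $\lambda=1/50$ and $\delta=1/4$, and fix $T$. As $c\to\infty$, we have $B_V\alpha_{N,\delta}\to\sqrt{2\lambda}=1/5$. So we can choose $c$ such that
\[
1/5\le B_V\beta_t(\delta/2)\le B_V\alpha_{N,\delta}<1/4\qquad\text{for all }t\le T.
\]
In the first episode the bonus for trying is $\sqrt2$, so the agent tries. With probability $1/2$ it lands in state $0$. In that case $\hat\Theta_2=0$ and $M_2=1+\lambda$, so $Q_1^2(1,\mathrm{try})<1=Q_1^2(1,\mathrm{quit})$. Quitting changes neither $\hat\Theta_t$ nor $M_t$, so the agent quits in every remaining episode.

Thus $\cR(N)\ge(T-1)/4$ with probability at least $1/2>\delta$. But $\gamma_N=\frac12\log(1+50N)$ and $B_V\alpha_{N,\delta}<1/4$, so the claimed bound is $O(\sqrt{T\log T})$ with an absolute constant. It fails for large $T$.

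\end{document}
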